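# How Many States Must Preferential Temporal Difference Learning Prefer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preferential Temporal Difference (PTD) learning updates and bootstraps from a chosen set of states and skips the rest. Skipping states saves memory, but gives up some of the variance reduction that bootstrapping provides. We ask how many states must be preferred to estimate a given value, or difference of values, as accurately as TD with a full table. Consider a random walk on any graph of bounded degree, with comparable noise in all states and horizon $H=1/(1-\gamma)$. We prove that $O(H^{3/2}/\eta)$ preferred states bring the asymptotic variance within a factor $1+\eta$ of full TD, however large the graph is. More precisely, the worst-case relative excess variance with $m\le 2^H$ well-chosen states is of order $\min\{H/m^{2/3},\,H^{3/2}/m\}$. On a graph with $n$ states, $O(n^{3/4}/\sqrt\eta)$ states suffice at every horizon, and this is also sharp. For comparing two actions in a planar grid, the number needed falls to $\Theta(\log^2H)$.

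## 1. Introduction

Reinforcement learning relies on estimating values from a stream of experience. Temporal Difference (TD) learning (Sutton, 1988) does this by bootstrapping. Its statistical advantage over Monte Carlo comes from pooling: when two trajectories meet in a state, the continuation of each informs the estimates for both (Cheikhi & Russo, 2023).

Consider an agent at a junction of a very large maze that needs to compare the values of two exits. It faces two difficulties:

**1. Capacity:** Tabular TD stores a value for every state of the maze. Sharing parameters between states saves space, but generally introduces bias.

**2. Variance:** Monte Carlo estimates need only two entries, but their variance can exceed that of TD by a factor as large as the horizon.

Preferential TD (Anand & Precup, 2021) offers a middle course. A state with zero preference is neither updated nor used as a target, so its value need not be stored, and no asymptotic bias results. Anand and Precup hypothesized that a small set of preferred states can perform as well as all of them. They supported this with a cartpole experiment in which roughly 5% of the states received full preference, and left the analysis open.

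In this paper, we determine how small the set can be for policy evaluation. The answer does not grow with the environment: order $H^{3/2}$ states suffice, and some environments require that many. The states lie on a few level sets of a discounted occupancy ratio. They do not depend on the rewards and can be learned without a model. Our upper bound applies to non-reversible chains as well, and our lower bounds hold for every state-dependent preference function, binary or not.

## 2. Preliminaries and Notation

A fixed policy induces an irreducible Markov chain $P$ on a set $\mathcal S$ of $n$ states, with stationary distribution $d$. We observe a stationary trajectory, which we extend to negative times for the analysis. Rewards are bounded, and the law of $(r_{t+1},s_{t+1})$ given the past depends only on $s_t$. The time-reversed chain is $P^*(y,x)=d(x)P(x,y)/d(y)$.

We take $\gamma\in[1/2,1)$ and $H=1/(1-\gamma)$, so that $1/4\le\gamma^H\le 1/e$. Let $v$ be the value function, and define
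$$\xi_t=r_{t+1}+\gamma v(s_{t+1})-v(s_t),\qquad \sigma^2(x)=\mathbb E[\xi_t^2\mid s_t=x].$$

The goal is to estimate $c^Tv$, where the *query* $c\in\mathbb R^{\mathcal S}$ has support $C$ and $\|c\|_1=1$. The main examples are a single value and half the difference of two values. The discounted occupancy of the query is $g^T=c^T(I-\gamma P)^{-1}$. The *occupancy ratio* $\rho=g/d$ satisfies
$$\rho=c/d+\gamma P^*\rho. \tag{1}$$
We write $V=\sum_xd(x)\rho(x)^2$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

## 3. Preferential TD with Few Preferred States

Let $\beta:\mathcal S\to[0,1]$ be a preference function whose *preferred set* $U=\{\beta>0\}$ contains $C$. We keep one weight per preferred state. Thus $\phi(x)\in\mathbb R^U$ is the unit vector of $x$ for $x\in U$, and zero otherwise. The PTD trace and TD error are
$$e_t=\gamma(1-\beta(s_t))e_{t-1}+\beta(s_t)\phi(s_t),\qquad e_{-1}=0,$$
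$$\delta_t(w)=r_{t+1}+\gamma w^T\phi(s_{t+1})-w^T\phi(s_t).$$

To separate the choice of preference from the choice of step size, we study *batch PTD*, which returns the solution $\hat w$ of $\sum_{t<T}e_t\delta_t(w)=0$. It can be computed in one pass with $O(|U|^2)$ stored numbers. For $\beta\equiv1$ it is full tabular TD in its least-squares form (Bradtke & Barto, 1996).

**Theorem 1.** *As $T\to\infty$, $\sqrt T\,\big(\sum_{x\in C}c(x)\hat w(x)-c^Tv\big)$ converges in law to $\mathcal N(0,\Sigma_\beta)$, where*
$$\Sigma_\beta=\Sigma_{\rm TD}+\sum_xd(x)h(x)\,\mathbb E_x\Big[\sum_{t\ge0}\gamma^{2t}\sigma^2(s_t)\prod_{i=0}^t(1-\beta(s_i))^2\Big],$$
$$\Sigma_{\rm TD}=\sum_xd(x)\sigma^2(x)\rho(x)^2,\qquad h(x)=\gamma^2\,\mathrm{Var}(\rho(s_{-1})\mid s_0=x).$$
*For $\beta=\mathbf 1_U$, with $\sigma^2$ replaced by $1$, the second term equals*
$$\mathcal E(U)=\sum_xd(x)h(x)L_U(x)=\sum_yd(y)\,\mathrm{Var}^*_y\big(\gamma^\tau\rho(X_\tau)\big). \tag{2}$$
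*Here $\tau\ge0$ is the hitting time of $U$, the quantity $L_U(x)=\mathbb E_x\sum_{t<\tau}\gamma^{2t}$ refers to the forward chain, and $\mathrm{Var}^*_y$ refers to the reversed chain $(X_k)$ started at $y$.*

The idea is to decompose the trace into martingale differences in reversed time. The proof is in Appendix A.1. The quantity $h(x)$ is large where trajectories of differing relevance to the query merge, and $L_U(x)$ measures how long such a merger goes unnoticed.

We measure a preference by its *relative excess variance*
$$R(\beta)=\Sigma_\beta/\Sigma_{\rm TD}-1.$$

## 4. The Number of Preferred States

We make two assumptions.

**Assumption 1.** The noise levels are positive and comparable: $\max_x\sigma^2(x)\le\nu\min_x\sigma^2(x)$.

**Assumption 2.** Every possible transition has stationary probability $d(x)P(x,y)\ge q$. We set $\kappa=d(C)/q$.

For a random walk on an undirected graph, or on a directed graph whose in-degrees equal its out-degrees, we can take $1/q$ to be the sum of all degrees. Then $\kappa$ is the total degree of the queried states, whatever the rest of the graph looks like. We need neither reversibility nor a mixing rate.

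Theorem 1 gives
$$R(\mathbf 1_U)\le\nu\,\mathcal E(U)/V. \tag{3}$$
Our first lemma bounds the denominator. Let $\bar\rho$ be the occupancy ratio of the query $|c|$.

**Lemma 1.** *We have $V\ge1/(4d(C))$, $|\rho|\le\bar\rho$, and $\sum_xd(x)\bar\rho(x)=H$.*

*Proof.* The operator $P^*$ has norm one on $L^2(d)$. By Cauchy–Schwarz and (1),
$$1=\|c\|_1^2\le d(C)\,\|c/d\|^2_{L^2(d)}\le d(C)(1+\gamma)^2V.$$
The other claims follow from $g^T=\sum_t\gamma^tc^TP^t$. ∎

The next lemma shows that few transitions cross a typical level of $\rho$. Let $\mu(a)=d(\{\rho>a\})$, and let $N(u)$ be the probability that exactly one of $\rho(s_0)$ and $\rho(s_1)$ exceeds $u$.

**Lemma 2.** *For $0\le a<b$,*
$$\int_a^bN(u)\,du\le\sqrt{8\mu(a)(b-a)}.$$
*The same holds with $-\rho$ in place of $\rho$.*

*Proof.* Let $\psi(z)=\min\{(z-a)_+,\,b-a\}$ and let $\Psi$ be an antiderivative of $\psi$. Since $0\le\psi'\le1$,
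$$\Psi(z)-\Psi(z')-\psi(z')(z-z')\ge\tfrac12(\psi(z)-\psi(z'))^2.$$
Put $z=\rho(s_0)$, $z'=\rho(s_1)$ and $\Delta=\psi(z)-\psi(z')$, and take expectations. The $\Psi$ terms cancel by stationarity. Using (1) and $z\psi(z)\ge0$,
$$
\begin{aligned}
\tfrac12\mathbb E\Delta^2&\le\sum_yd(y)\,\psi(\rho(y))\,(\rho-P^*\rho)(y)\\
&=\frac1\gamma\sum_y\psi(\rho(y))\big(c(y)-(1-\gamma)d(y)\rho(y)\big)\le2(b-a).
\end{aligned}
$$
Moreover, $\mathbb P(\Delta\ne0)\le2\mu(a)$ and $\mathbb E|\Delta|=\int_a^bN$. Cauchy–Schwarz gives the bound. For $-\rho$, replace $c$ by $-c$. ∎

Partition the real line into intervals, which we call *bands*. The *boundary set* of the partition consists of $C$ and every state $y$ with a predecessor $x$ such that $\rho(x)$ and $\rho(y)$ lie in different bands. Preferring these states controls the variance at all the others.

**Lemma 3.** *Let $U$ be a boundary set, and write $W(y)=\mathrm{Var}^*_y(\gamma^\tau\rho(X_\tau))$.*

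*(a) If the band containing $\rho(y)$ has length $b$, then $W(y)\le b^2$.*

*(b) If that band is contained in $[-b,b]$, then $W(y)\le b\,\bar\rho(y)$.*

*Proof.* All predecessors of a state outside $U$ lie in its band. Hence $\rho(X_k)$ stays in the band of $\rho(y)$ for $0\le k\le\tau$, including the last step. By (1), $M_k=\gamma^{k\wedge\tau}\rho(X_{k\wedge\tau})$ is a bounded martingale, and the same is true with $\bar\rho$ in place of $\rho$. In case (b), this gives
$$\mathbb EM_\tau^2\le b\,\mathbb E[\gamma^\tau\bar\rho(X_\tau)]=b\,\bar\rho(y).$$

In case (a), if the band contains zero then $|M_\tau|\le b$. Otherwise, by symmetry, assume that it lies in $[a,a+b]$ with $a\ge0$, and put $f=\rho-a$. At a state $x\notin U$ of this band, $P^*f(x)=\rho(x)/\gamma-a\ge f(x)\ge0$. Therefore
$$P^*(f^2)(x)-f(x)^2\ge P^*(f^2)(x)-(P^*f(x))^2\ge h(x).$$
Orthogonality of martingale increments, followed by telescoping, gives
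$$W(y)=\mathbb E\sum_{k<\tau}\gamma^{2k}h(X_k)\le\mathbb Ef(X_\tau)^2\le b^2.\qquad∎$$

We now choose the bands. For $\varepsilon>0$ and $\theta\in[0,1]$, define
$$\mathrm{band}(z)=\mathrm{sign}(z)\cdot\#\{j\ge1:\ \varepsilon(j+\theta)^2<|z|\}, \tag{4}$$
and let $U_{\varepsilon,\theta}$ be the corresponding boundary set.

**Lemma 4.** *For every $\theta$, $\mathcal E(U_{\varepsilon,\theta})\le9\varepsilon H$. If $\theta$ is uniform on $[0,1]$, then*
$$\mathbb E_\theta|U_{\varepsilon,\theta}\setminus C|\le\frac{13}q\min\Big\{\frac{\sqrt H}{\varepsilon},\ \frac{\sqrt V}{\varepsilon^{3/2}}\Big\}.$$

*Proof.* Bands $\pm j$, for $j\ge1$, have length at most $3\varepsilon(j+\theta)$. On these bands, Lemma 3(a) gives $W(y)\le9\varepsilon^2(j+\theta)^2\le9\varepsilon|\rho(y)|$. On the central band, Lemma 3(b) gives $W(y)\le4\varepsilon\bar\rho(y)$. The first claim follows from (2) and Lemma 1.

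Each state of $U_{\varepsilon,\theta}\setminus C$ is the end of a different band-changing transition. So $q|U_{\varepsilon,\theta}\setminus C|$ is at most $\sum_{j\ge1}N(\varepsilon(j+\theta)^2)$ plus the corresponding sum for $-\rho$.

Put $A=\min\{H/\varepsilon,\,V/\varepsilon^2\}$. Markov's inequality gives $\mu(\varepsilon j^2)\le A/j^2$. By a change of variables and Lemma 2,
$$\mathbb E_\theta N(\varepsilon(j+\theta)^2)\le\frac1{2\varepsilon j}\int_{\varepsilon j^2}^{\varepsilon(j+1)^2}N(u)\,du\le\sqrt{\frac{6A}{\varepsilon}}\;j^{-3/2}.$$
The second claim follows because $2\sqrt6\sum_{j\ge1}j^{-3/2}<13$. ∎

These lemmas yield our main theorem.

**Theorem 2.** *For every $m\ge1$ there is a set $U\supseteq C$, not depending on the rewards, with $|U\setminus C|\le m$ and*
$$R(\mathbf 1_U)\le1250\,\nu\,\min\Big\{\frac{\kappa H^{3/2}}m,\ \ H\Big(\frac\kappa m\Big)^{2/3},\ \ \frac{\kappa^{1/2}}{q^{3/2}m^2}\Big\}.$$

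*Proof.* We give one set for each bound. Throughout, we use (3) and the inequality $qV\ge1/(4\kappa)$ from Lemma 1.

For the first two bounds, choose $\varepsilon$ so that one of the two size estimates in Lemma 4 equals $m$. Then choose $\theta$ for which the size is at most its mean.

- With $\varepsilon=13\sqrt H/(qm)$, we get $\mathcal E/V\le117H^{3/2}/(qVm)\le468\,\kappa H^{3/2}/m$.
- With $\varepsilon=(13\sqrt V/(qm))^{2/3}$, we get $\mathcal E/V\le9H(13/(qVm))^{2/3}\le126\,H(\kappa/m)^{2/3}$.

For the third bound, apply Lemma 2 on $[0,\sqrt V]$, where $\mu\le1$. Apply it also on each interval $[2^i\sqrt V,2^{i+1}\sqrt V]$ with $i\ge0$, where $\mu\le4^{-i}$. Adding the contributions of $\rho$ and $-\rho$,
$$\mathbb E|\rho(s_0)-\rho(s_1)|\le2\sqrt8\,V^{1/4}\Big(1+\sum_{i\ge0}2^{-i/2}\Big)\le25V^{1/4}.$$
Use bands of equal length $b=25V^{1/4}/(qm)$ with a uniformly random offset. A transition $x\to y$ changes band with probability at most $|\rho(x)-\rho(y)|/b$, so some offset gives $|U\setminus C|\le m$. By Lemma 3(a),
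$$\frac{\mathcal E(U)}V\le\frac{b^2}V=\frac{625}{q^2m^2\sqrt V}\le\frac{1250\,\kappa^{1/2}}{q^{3/2}m^2}.\qquad∎$$

**Consequences:** Consider one or two queried states in a graph of bounded degree, with $\nu$ bounded. Then $\kappa=O(1)$ and $1/q=O(n)$. A variance within $1+\eta$ of full TD is therefore attained with
$$O\big(\min\{H^{3/2}/\eta,\ n^{3/4}/\sqrt\eta\}\big)$$
additional preferred states. For fixed $\eta$, this is a vanishing fraction of a large environment, whatever the discount. Section 6.1 shows that each of the three terms in Theorem 2 is attained, up to a constant.

The construction refers to $\rho$, but the agent need not know or store it. Algorithm 1 estimates $\rho$ at two states at a time, using a follow-on trace (Sutton et al., 2016).

> **Algorithm 1: PTD with a learned preferred set**
>
> **Input:** $c,\gamma,\nu,\eta,T$. A block consists of $\lfloor\sqrt T\rfloor$ steps.
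>
> 1. Use one block to compute the visit frequencies $\hat d(x)$ for $x\in C$.
> 2. Set $\hat\varepsilon=\eta/(36\nu H\hat d(C))$ and $U=C$. Draw $\theta$ uniformly from $[0,1]$.
> 3. For each ordered pair $(x,y)$, use a new block as follows.
>    - Run $F_t=\gamma F_{t-1}+c(s_t)/\hat d(s_t)$ from zero. The last term is zero outside $C$.
>    - Average $F_t$ over the visits to $x$, and over the visits to $y$.
>    - Add $y$ to $U$ if the transition $x\to y$ occurred and the two averages lie in different bands (4).
> 4. Run batch PTD with $\beta=\mathbf 1_U$ on the remaining data.

**Corollary 1.** *For almost every $\theta$, the estimate from Algorithm 1 is asymptotically normal with variance at most $(1+\eta)\Sigma_{\rm TD}$. With probability tending to one, its preferred set equals a set determined by $\theta$, whose mean size is at most $|C|+468\,\nu\kappa H^{3/2}/\eta$. Steps 1–3 store $O(|U|)$ numbers and state labels.*

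*Proof.* By the ergodic theorem, $\hat\varepsilon\to\varepsilon=\eta/(36\nu Hd(C))$ in probability. Likewise, the average of $F_t$ at $x$ tends to $\sum_k\gamma^k(P^*)^k(c/d)(x)=\rho(x)$. For all but finitely many $\theta$, no $|\rho(x)|$ equals a threshold in (4). Hence $U=U_{\varepsilon,\theta}$ with probability tending to one. Steps 1–3 use $o(T)$ samples, so Theorem 1 gives the limit law. Lemmas 1 and 4 and (3) give the bounds. ∎

Some dependence on $\kappa$ is unavoidable.

**Counterexample 1:** Let $P(x,y)=1/n$ with $n\ge H^2$, let $\sigma^2\equiv1$, and query one state $s$. Here $\kappa=n$ and $g=\mathbf 1_{\{s\}}+\gamma H/n$. Thus $V\le3n$ and $h\equiv\gamma^2(n-1)$. Since $L_U\ge1$ outside $U$, every preference with $|U|\le n/2$ has $R(\beta)\ge1/32$.

## 5. Related work

The closest work is that of Mou & Qian (2024). Their subgraph Bellman estimator bootstraps between successive visits to a set of states, and is the episodic counterpart of batch PTD with binary preferences. They derive its limiting variance, bound the excess over TD by an exit-probability term, and use it as a finite-sample benchmark for full TD. Theorem 1 is a variance formula of the same kind, and we use it as a tool. Our contribution is the relation between the variance and the size of the set, for which we know of no earlier sharp bounds. Their excess bound charges for every exit from the set, whereas our sets can be thin boundaries that the chain leaves almost at once.

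Grünewälder & Obermayer (2011) and Cheikhi & Russo (2023) compare the two extremes, Monte Carlo and full tabular TD. The latter identify trajectory pooling as the source of the gap and show that it matters most for value differences. Our results say how many states are needed to realize that pooling.

Emphatic TD (Sutton et al., 2016), PTD (Anand & Precup, 2021) and selective TD (Chelu et al., 2022) couple the weighting of updates to bootstrapping. Their theory addresses stability and convergence for a given weighting, and does not address how small its support can be.

Several of our tools are classical. Cutting at a random level and applying Cauchy–Schwarz is the argument behind Cheeger inequalities, and Andersen et al. (2006) use level sets of discounted occupancies for local graph partitioning. The truncation in Lemma 2 is a discrete version of an energy estimate for elliptic equations with measure data (Boccardo & Gallouët, 1989). Lemma 5 in the appendix is a Caccioppoli inequality.

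## 6. Illustrations

We examine corridors and grids, two kinds of environment on which PTD was first tested. The results below are theorems, proved in Appendix A.1. For the lower bounds, rewards are independent uniform signs, so $\sigma^2\equiv1$.

### 6.1 Corridors

**Task description:** The queried state $s$ is the root of a binary tree with $k=2^J$ leaves. From each leaf hangs a *corridor* of $\ell$ further states. The last of these is a *door*, which is the root of a binary tree of depth $D\ge0$, called its *room*. We add self-loops so that every state has three moves, and the policy chooses among them uniformly. Thus $\kappa=3$ and $q=1/(3n)$.

**Theorem 3.** *In both statements, $\beta$ is any preference function with $\beta(s)>0$ and at most $m$ other preferred states.*

*(a) For every $H\ge2$ and every integer $1\le m\le2^H$, there is a corridor task on which every such $\beta$ has*
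$$R(\beta)\gtrsim\min\{H^{3/2}/m,\ H/m^{2/3}\}.$$

*(b) For infinitely many $n$, there are a corridor task with $n$ states and a discount such that, for all $1\le m\le n/24$, every such $\beta$ has*
$$R(\beta)\gtrsim\min\{1,\ n^{3/2}/m^2\}.$$

**Observations:** The critical case has $H^{3/2}$ corridors of length $\sqrt H$. Each corridor can just be crossed within the horizon, and together they account for a constant share of TD's variance. The agent must then place a preferred state in a constant fraction of the branches.

### 6.2 Grids

**Task description:** The agent moves uniformly at random on the torus $(\mathbb Z/\Lambda\mathbb Z)^2$. A query is *local* if it is supported on the origin and its four neighbours. The *advantage query* $\frac12(v(1,0)-v(-1,0))$ compares moving right with moving left.

**Theorem 4.** *(a) For every $\Lambda$, $H$ and $\eta\in(0,1]$, there is a set with $|U|\lesssim\eta^{-1}\log^2(H/\eta)$ such that $R(\mathbf 1_U)\le\nu\eta$ for all local queries.*

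*(b) There are absolute constants $c_0>0$ and $H_0$ with the following property. If $H\ge H_0$ and $\Lambda\ge20H$ is even, then every preference with at most $c_0\log^2H$ preferred states has $R(\beta)\ge c_0$ for the advantage query.*

**Observations:** The set in (a) thins out with distance. It has $O(\eta^{-1}\log r)$ states at distances between $r$ and $2r$. Scattered points are enough because a planar walk is likely to hit one of them before it travels far.

## 7. Conclusions and Future Work

We showed that PTD can match the asymptotic accuracy of a full table while storing values for very few states. On graphs of bounded degree, the worst-case number is of order $H^{3/2}$ in terms of the horizon and $n^{3/4}$ in terms of the size. For comparing two actions on a planar grid, it is of order $\log^2H$.

These results concern asymptotic variance. The pilot phase of Algorithm 1 is long when $n$ is large, and a finite-sample version would need a better search. Our lower bounds cover fixed state-dependent preferences with one weight per preferred state. We do not know how much history-dependent preferences, or general memory-bounded algorithms, can improve on them.

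## A. Appendix

### A.1 Proofs

**Proof of Theorem 1.** Write $\beta_t=\beta(s_t)$ and $\phi_t=\phi(s_t)$. Let $w^*$ be the restriction of $v$ to $U$, and let $\bar v=v\mathbf 1_{U^c}$. Then
$$\delta_t(w^*)=\xi_t+\bar v(s_t)-\gamma\bar v(s_{t+1}).$$
Whenever $s_t\notin U$ we have $e_t=\gamma e_{t-1}$, so $\bar v(s_t)(e_t-\gamma e_{t-1})=0$ for all $t$. Summation by parts gives
$$\sum_{t<T}e_t\delta_t(w^*)=\sum_{t<T}e_t\xi_t-\gamma e_{T-1}\bar v(s_T). \tag{5}$$
The trace is bounded and differs from its stationary version by $O(\gamma^t)$. We may therefore use the stationary version, at a cost of $O(1)$ in each sum. By the ergodic theorem,
$$\frac1T\sum_{t<T}e_t(\phi_t-\gamma\phi_{t+1})^T\to\mathbf A=\mathbb E[e_0(\phi_0-\gamma\phi_1)^T].$$

Define $p\in\mathbb R^U$ by $\beta p=\rho-\gamma(1-\beta)P^*\rho$. By (1), the right side vanishes outside $U$. Put
$$Y_t=p^Te_t-\rho(s_t),\qquad\zeta_t=\rho(s_{t-1})-P^*\rho(s_t).$$
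The trace recursion becomes $Y_t=\gamma(1-\beta_t)(Y_{t-1}+\zeta_t)$, and so
$$Y_0=\sum_{j\le0}\zeta_j\prod_{i=j}^0\gamma(1-\beta_i). \tag{6}$$
The Markov property gives $\mathbb E[\zeta_j\mid s_j,s_{j+1},\dots]=0$. Hence $\mathbb E[Y_0\mid s_0,s_1]=0$. With $\Phi$ the feature matrix,
$$p^T\mathbf A=\mathbb E[\rho(s_0)(\phi_0-\gamma\phi_1)^T]=g^T(I-\gamma P)\Phi=c^T\Phi.$$
Such a $p$ exists for every query supported on $U$, so $\mathbf A$ is invertible. In particular, $\hat w$ is almost surely well defined for large $T$.

By (5) and (S1) below, the rescaled error is asymptotically centred normal, with variance
$$\mathbb E[(p^Te_0)^2\sigma^2(s_0)]=\Sigma_{\rm TD}+\mathbb E[Y_0^2\sigma^2(s_0)].$$
Expand $Y_0^2$ using (6). A cross term with indices $j<j'$ vanishes on conditioning on $s_j,s_{j+1},\dots$. Shifting the diagonal term $j=-t$ forward by $t$ steps gives the stated formula.

For $\beta=\mathbf 1_U$, the product in that formula is $\mathbf 1\{t<\tau\}$. This gives the first expression in (2). In this case we also have $p^Te_0=\gamma^\tau\rho(X_\tau)$, where $X_k=s_{-k}$. Its conditional mean given $s_0$ is $\rho(s_0)$, which gives the second expression. ∎

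**A form of (2) for the lower bounds.** Suppose that $\sigma^2\equiv1$ and $P$ is symmetric, so that $\rho=ng$. For any $\beta$ with preferred set $U$, the product in Theorem 1 is at least $\mathbf 1\{t<\tau\}$. Therefore
$$R(\beta)\sum_xg(x)^2\ \ge\ \gamma^2\sum_x\mathrm{Var}_x(g(s_1))\,L_U(x)\ =\ \sum_y\mathrm{Var}_y\big(\gamma^\tau g(s_\tau)\big). \tag{7}$$

**Proof of Theorem 3.** In both parts, the parameters will satisfy
$$\ell^3\le k,\qquad\ell^2\le H,\qquad J\le2H,\qquad n\ge H^2.$$
We first derive three estimates from these conditions.

*The size of $g$.* Let $n_i$ be the number of states at depth $i$, and let $g_i$ be the common value of $g$ there. For $i\ge1$, sum the equation $(I-\gamma P)g=\mathbf 1_{\{s\}}$ over all states of depth at least $i$. This gives
$$\frac\gamma3\,n_i(g_{i-1}-g_i)=I_i,\qquad\text{where } I_i=(1-\gamma)\sum_t\gamma^t\,\mathbb P_s(\mathrm{depth}(s_t)\ge i)\in[0,1]. \tag{8}$$
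So $g$ decreases with depth, and $g_{i-1}-g_i\le6/n_i$. Its minimum is at most $H/n$. Summing from the bottom of the tree,
$$g_i\le\frac Hn+\frac6{n_i}+\frac{6\ell}k\mathbf 1\{i\le J+\ell\}.$$
We have $\sum_i1/n_i\le4$, and at most $3k\ell$ states have depth at most $J+\ell$. Hence
$$\sum_xg(x)^2\lesssim H^2/n+1+\ell^3/k\lesssim1. \tag{9}$$

*The one-step variance.* A state $x$ at depth $i\ge1$ moves to its parent with probability $1/3$. Otherwise it moves to a state where $g\le g_i$. For a corridor state, $n_i=k$, and (8) gives
$$\mathrm{Var}_x(g(s_1))\ge\tfrac29(g_{i-1}-g_i)^2\gtrsim I_i^2/k^2. \tag{10}$$

*Reaching a door.* The depth is a birth–death chain. Its mean passage time from $i-1$ to $i$ is $3(n_0+\dots+n_{i-1})/n_i$. The time $\tau_{\rm door}$ to reach a door from $s$ thus has mean at most $3J+6\ell^2\le12H$. By Jensen's inequality,
$$\mathbb E_s\gamma^{\tau_{\rm door}}\ge4^{-12}. \tag{11}$$

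Number the positions in a corridor $1,\dots,\ell$, with the door at $\ell$ and the leaf above it at $0$.

*Part (a).* Take $k$ to be the power of two in $[2m,4m)$. Set $\ell=\lfloor\min\{k^{1/3},\sqrt H\}\rfloor$ and $D=\lceil2H\rceil+2$. The four conditions hold because $m\le2^H$.

From a door, the walk enters the room with probability $2/3$. It then moves away from the door with probability $2/3$ at each step, and cannot reach the bottom within $\lceil H\rceil$ steps. By gambler's ruin, a walk started at a door spends the next $\lceil H\rceil$ steps in its room with probability at least $1/3$. Together with (11), this gives $I_i\gtrsim1$ at all corridor depths.

At least $k/2$ corridors contain no preferred state and have none in their rooms. Let $x$ be at a position at least $\ell/2$ in one of these corridors. The walk from $x$ reaches $\ell$ before $0$ with probability at least $1/2$. Its mean time to reach one of the two is at most $3\ell^2/8$. So, with probability at least $1/4$, it reaches the door first and does so within $2H$ steps. The preceding paragraph now gives $L_U(x)\gtrsim H$.

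There are at least $k\ell/4$ such states. By (7), (9) and (10),
$$R(\beta)\gtrsim k\ell\cdot k^{-2}\cdot H\gtrsim\min\{H/m^{2/3},\ H^{3/2}/m\}.$$

*Part (b).* Let $\ell\ge8$ be a power of two, and take $k=\ell^3$, $H=\ell^2$ and $D=0$. Then $k\ell\le n\le3k\ell$, and the four conditions hold.

Near a door, the position is a lazy simple random walk folded about $\ell+\frac12$. By Kolmogorov's inequality, a walk started at a door remains at positions greater than $\ell/2$ for $\ell^2/8$ steps with probability at least $2/3$. With (11), this gives $I_i\gtrsim1$ at positions $1,\dots,\ell/2$.

Put $b=\lfloor k\ell/(8\max\{m,k\})\rfloor$, so that $1\le b\le\ell/8$. At least $3k\ell/8$ states have positions in $[b,\ell/2]$. Each preferred state is at distance less than $b$ from fewer than $2b$ of them, and $s$ is that close to none of them. At least $k\ell/8$ of these states are therefore at distance at least $b$ from $U$.

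From any such state, Kolmogorov's inequality shows that the walk avoids $U$ for $b^2$ steps with probability at least $1/3$. Since $b^2\le H$, we have $L_U\gtrsim b^2$ there. Thus
$$R(\beta)\gtrsim k\ell\cdot k^{-2}\cdot b^2=b^2/\ell^2\gtrsim\min\{1,\ k^2/m^2\}.$$
Finally, $k^2=\ell^6\gtrsim n^{3/2}$. ∎

The upper bound for grids uses the following lemma.

**Lemma 5.** *Let $P$ be reversible. If $f$ vanishes on $C$ and changes by at most one along each transition, then $\sum_xd(x)h(x)f(x)^2\le4V$.*

*Proof.* Use subscripts $0$ and $1$ for evaluation at $s_0$ and $s_1$. By (1), $\langle f^2\rho,(I-\gamma P)\rho\rangle_d=0$, and hence $\langle f^2\rho,(I-P)\rho\rangle_d\le0$. By reversibility, twice this last inner product equals
$$\mathbb E[(\rho_0-\rho_1)(f_0^2\rho_0-f_1^2\rho_1)]=\mathbb E(f_0\rho_0-f_1\rho_1)^2-\mathbb E[\rho_0\rho_1(f_0-f_1)^2].$$
So $\mathbb E(f_0\rho_0-f_1\rho_1)^2\le\mathbb E|\rho_0\rho_1|\le V$. Since
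$$f_1(\rho_0-\rho_1)=(f_0\rho_0-f_1\rho_1)+\rho_0(f_1-f_0),$$
we obtain $\mathbb E[f_1^2(\rho_0-\rho_1)^2]\le4V$. The claim follows from $h(x)\le\mathbb E[(\rho_0-\rho_1)^2\mid s_1=x]$. ∎

**Proof of Theorem 4(a).** We construct $U$ in $\mathbb Z^2$ and then project it to the torus. Let $\alpha=\eta/100$, and let $K_0\ge1$ be the constant in (S2). For each $i\ge1$ with $4^i<H/\alpha$, let $a_i$ be the largest positive integer with $4K_0a_i^2\log a_i\le\alpha4^i$. Set
$$U=\{|x|<2\}\ \cup\ \bigcup_i\big(a_i\mathbb Z^2\cap\{|x|\le2^{i+2}\}\big).$$
We have $a_i\le2^i$, and maximality gives $4^i/a_i^2\lesssim i/\alpha$. Summing over $i$ gives $|U|\lesssim\eta^{-1}\log^2(H/\eta)$.

Let $G$ be an independent time with $\mathbb P(G>t)=\gamma^{2t}$ for integers $t\ge0$, so that $L_U(x)=\mathbb E_x[\tau\wedge G]$. We claim that
$$\mathbb P_x(\tau\wedge G>\alpha|x|^2)\le1/2\quad\text{for all }x. \tag{12}$$
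This is immediate if $|x|<2$. If $\alpha|x|^2\ge H$, the probability is at most $\gamma^H$. In the remaining case, $2^i\le|x|<2^{i+1}$ for one of the indices above. Consider the first $\lfloor\alpha4^i\rfloor$ steps. By (S2) and Markov's inequality, the walk misses $a_i\mathbb Z^2$ with probability at most $1/4$. By Doob's inequality, it moves farther than $2^{i+1}$ with probability at most $\alpha/4$. This proves (12).

Now run the walk in rounds until $\tau\wedge G$, where a round starting at $x$ lasts $\lfloor\alpha|x|^2\rfloor$ steps. Let $x'$ be the position at the end of that round. By (12) and the triangle inequality in $L^2$,
$$\mathbb E_x\big[|x'|^2;\ \text{the round is survived}\big]\le(2^{-1/2}+\sqrt\alpha)^2|x|^2\le\tfrac23|x|^2.$$
Summing the expected lengths of the rounds gives $L_U(x)\le3\alpha|x|^2$.

Projection to the torus can only shorten hitting times. The same bound therefore holds there, with $|x|$ the Euclidean distance to the origin. Put $f(x)=(|x|-1)_+$. Outside $U$ we have $|x|\le2f(x)$, so $L_U\le12\alpha f^2$ everywhere. By (2) and Lemma 5, $\mathcal E(U)\le48\alpha V\le\eta V$ for every local query. Now apply (3). ∎

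**Proof of Theorem 4(b).** We bound $\sum_x g(x)^2$ from above, and then bound the last sum in (7) from below, one scale at a time.

*The size of $g$.* By Plancherel's identity, with $\omega$ ranging over $(2\pi/\Lambda)\mathbb Z^2\cap(-\pi,\pi]^2$,
$$\sum_xg(x)^2=\frac1{\Lambda^2}\sum_\omega\frac{\sin^2\omega_1}{\big(1-\frac\gamma2(\cos\omega_1+\cos\omega_2)\big)^2}\lesssim\frac1{\Lambda^2}\sum_\omega\frac1{1/H+|\omega|^2}\lesssim\log H. \tag{13}$$

*A pointwise lower bound.* Let $r$ be a power of $8$ in $[H^{1/4},H^{1/2}]$, and let $B_r=[2r,3r]\times[-r,r]$. We show that $g\gtrsim1/r$ on $B_r$.

Let $u=(1,0)$ and let $p_t$ be the $t$-step distribution from the origin. Then
$$g(y)=\tfrac12\sum_t\gamma^t\big(p_t(y-u)-p_t(y+u)\big).$$
By reflection, $g$ vanishes on the line $y_1=0$, and every summand is nonnegative for $0<y_1<\Lambda/2$.

Keep only those $t\in[r^2,2r^2]$ that have the parity of $y_1+y_2-1$. At these times the walk has not wrapped around the torus. Hence $p_t(z)=b_t(z_1+z_2)\,b_t(z_1-z_2)$, where $b_t$ is the one-dimensional simple random walk distribution. For $y\in B_r$, both numbers $j=y_1\pm y_2$ lie in $[r,4r]$. For large $r$, Stirling's formula gives $b_t(j-1)\gtrsim1/r$, and
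$$\frac{b_t(j+1)}{b_t(j-1)}=\frac{t-j+1}{t+j+1}\le1-\frac2{3r}.$$
As $\gamma^t\ge1/16$, each retained summand is $\gtrsim r^{-3}$. There are $\gtrsim r^2$ of them, so $g(y)\gtrsim1/r$.

*The contribution of one scale.* Let $A_r=\{r\le|x|\le5r\}$, and let $\tau_0$ be the hitting time of the line $x_1=0$. Consider the event that $\tau_0\le r^2$ and the walk stays in $A_r$ until $\tau_0$. By the invariance principle, its probability is at least an absolute constant $c_1>0$, for all large $r$ and all starting points in $B_r$.

For any state $z$, translation invariance and (S3) give
$$\sum_y\mathbb P_y(\text{the walk visits $z$ within $r^2$ steps})\lesssim r^2/\log r.$$
Consequently, there is an absolute $c_2>0$ such that $|U\cap A_r|\le c_2\log r$ implies
$$\sum_{y\in B_r}\mathbb P_y(\tau_0<\tau)\ge c_1|B_r|/2.$$
Call such a scale $r$ *sparse*.

The martingale $M_t=\gamma^{t\wedge\tau}g(s_{t\wedge\tau})$ starts at $g(y)$. On the event $\tau_0<\tau$, it equals zero at time $\tau_0$. Therefore
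$$\mathrm{Var}_y(M_\tau)\ge\mathbb E_y(M_{\tau_0\wedge\tau}-g(y))^2\ge g(y)^2\,\mathbb P_y(\tau_0<\tau).$$
For a sparse $r$, the states of $B_r$ thus contribute $\gtrsim1$ to the last sum in (7).

*Summing over scales.* There are $\gtrsim\log H$ scales, and their annuli $A_r\supseteq B_r$ are disjoint. A scale that is not sparse contains more than $\frac14c_2\log H$ preferred states. If $|U|\le c_0\log^2H$ with $c_0$ small, at least half of the scales are sparse. The last sum in (7) is then $\gtrsim\log H$, and (13) gives $R(\beta)\gtrsim1$. Decreasing $c_0$ if necessary completes the proof. ∎

### A.2 Standard results used in the proofs

**(S1)** (Billingsley, 1961.) If $(D_t)$ is a stationary, ergodic, square-integrable martingale difference sequence, then $T^{-1/2}\sum_{t<T}D_t$ converges in law to $\mathcal N(0,\mathbb ED_0^2)$. The vector version follows by taking linear combinations.

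**(S2)** (Levin & Peres, 2017, Chapter 10.) There is an absolute constant $K_0$ such that simple random walk on $(\mathbb Z/a\mathbb Z)^2$ hits any given state, from any start, in expected time at most $K_0a^2\log a$.

**(S3)** (Dvoretzky & Erdős, 1951.) Simple random walk on $\mathbb Z^2$ visits $O(t/\log t)$ distinct sites in expectation during its first $t\ge2$ steps.
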